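\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Kol}{Kol}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textbf{Efficient drift estimation for the fractional Ornstein-Uhlenbeck process of the second kind observed at arbitrary times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
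\maketitle

\begin{abstract}
A fractional Ornstein-Uhlenbeck process of the second kind, with drift parameter $\theta>0$ and Hurst parameter $H\in(0,1)$, is observed at arbitrary times with gaps $\Delta_k$. Put $\tau=\sum_k(\Delta_k\wedge1)$ and $J=\sum_k\log^2(\Delta_k\wedge1)$. We treat two cases. $(i)$ If $H$ is known, then $\theta$ can be estimated consistently if and only if $\tau\to\infty$. The maximum likelihood estimator is then efficient, and its Kolmogorov distance to the normal law has exact order $\tau^{-1/2}$, uniformly over all designs. $(ii)$ If $H$ is unknown, the same efficiency is attainable if and only if $J/\tau\to\infty$. In particular, whenever the mesh tends to zero and the horizon to infinity, the asymptotic variance is $2\theta$ in both cases. For $H\neq\frac12$ this is strictly smaller than the variance of the second moment estimator.
\end{abstract}

\tableofcontents

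\section{Introduction}

\subsection{Motivation and overview}
Let $B$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, so that $\E B_sB_t=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. The fractional Ornstein-Uhlenbeck process of the second kind ($\text{fOU}_2$), introduced by Kaarakka \& Salminen \cite{ks}, solves
\begin{equation}\label{model}
\mathrm{d}X_t=-\theta X_t\ud t+\mathrm{d}Y_t,\qquad X_0=0,\qquad Y_t=\int_0^te^{-s}\ud B_{He^{s/H}},
\end{equation}
where $\theta>0$. It combines the local regularity of $B$ with short memory.

Azmoodeh \& Viitasaari \cite{av} estimated $\theta$ for $H>\frac12$ from the observations $X_{k\Delta}$, $k\le N$, by inverting the empirical second moment. They proved strong consistency and a central limit theorem with rate $\sqrt{N\Delta}$ and variance $\sigma_\theta^2$. For known $H$ their conditions are $N\Delta\to\infty$ and $N\Delta^2\to0$. For unknown $H$ they take $\Delta=N^{-\alpha}$ with $\frac12<\alpha<\frac1{4H-2}\wedge1$, a range which depends on the unknown parameter.

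We replace these sufficient conditions by necessary and sufficient ones, and $\sigma_\theta^2$ by the smallest possible variance. A \emph{design} is any set of times $0=t_0<t_1<\dots<t_N=T$. Put $\Delta_k=t_k-t_{k-1}$ and
\begin{equation}\label{tauJ}
\ell_k=\Delta_k\wedge1,\qquad \tau=\sum_{k=1}^N\ell_k,\qquad J=\sum_{k=1}^N\log^2\ell_k .
\end{equation}
Let $I$ be the Fisher information of $(X_{t_k})_{k\le N}$ about $\theta$. For every $H\in(0,1)$ we prove the following.

\medskip
\textbf{(i) When $H$ is known}, $I$ has order $\tau$, and the maximum likelihood estimator (MLE) $\widehat\theta$ satisfies
\[
\frac c{\sqrt\tau}\le\sup_x\big|\P\big(\sqrt I(\widehat\theta-\theta)\le x\big)-\Phi(x)\big|\le\frac C{\sqrt\tau}
\]
for large $\tau$, with constants that do not depend on the design (Theorem \ref{thm:known}). It is efficient if $\tau\to\infty$, and otherwise no consistent estimator exists (Theorem \ref{thm:eff}).

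\medskip
\textbf{(ii) When $H$ is unknown} and $\tau\to\infty$, the drift component $\widetilde\theta$ of the joint MLE has the same limit law and asymptotic risk as $\widehat\theta$, provided that
\[
J/\tau\longrightarrow\infty .
\]
If this condition fails, then at almost every $(\theta,H)$ every estimator has a strictly larger local minimax risk (Theorems \ref{thm:unknown} and \ref{thm:iff}).

\medskip
For equidistant observations the condition in (ii) is just $\Delta\to0$. Both $\sqrt T(\widehat\theta-\theta)$ and $\sqrt T(\widetilde\theta-\theta)$ then converge to $\mathcal N(0,2\theta)$ (Corollary \ref{cor:mesh}). We have $\sigma_\theta^2>2\theta$ for $H\ne\frac12$, and $\sigma^2_\theta\to\infty$ as $H\to1$.

\subsection{History and further motivations}
For a continuous record of the $\text{fOU}_2$ process, the least squares estimator was studied by Azmoodeh \& Morlanes \cite{am} and by Balde, Belfadli \& Es-Sebaiy \cite{bbe}. Sottinen \& Viitasaari \cite{sv} extended the moment method of \cite{av} to general Gaussian noises with stationary increments. Rates of normal approximation for moment estimators were obtained by Es-Sebaiy \& Viens \cite{ev} for a fixed step, and by Douissi, Es-Sebaiy, Kerchev \& Nourdin \cite{dekn} for a vanishing step. The sharpest high frequency result we know is that of Es-Sebaiy \& Chen \cite{ec}. They prove a Kolmogorov bound of order $T^{-1/2}+\Delta$ for the second moment and apply their bounds to the $\text{fOU}_2$ drift. The discrete results in these four papers concern equidistant times and known $H$, and they do not address efficiency.

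For the process of the first kind, observed continuously with known $H$, the MLE and its variance $2\theta$ go back to Kleptsyna \& Le Breton \cite{kl} and Brouste \& Kleptsyna \cite{bk}. Likelihood theory on regular high frequency grids was developed by Brouste \& Fukasawa \cite{bf} for fractional Gaussian noise, and by Cai, Shang \& Zhang \cite{csz} for a mixed model. The factor $\log(1/\Delta)$ in the information about $H$ is familiar from that theory. Bachoc \cite{ba} studied perturbed grids and observed that close pairs of points help in estimating covariance parameters. Result (ii) says exactly how much of this help is needed in our model.

With arbitrary times the covariance matrix is not Toeplitz, and its condition number is uncontrolled. We show that the drift score is nevertheless holomorphic in $(\theta,H)$ on a neighbourhood that does not depend on the design. For this we combine discrete interpolation norms, as used in numerical analysis \cite{al}, with the perturbation idea of \v{S}ne\u{\i}berg \cite{sn}. The tail bounds follow the method of Ibragimov \& Has'minskii \cite{ih}, and the passage from the estimator to its score is classical \cite{mp}.

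\subsection{Plan}
Section \ref{sec:aux} contains facts on Gaussian likelihoods and on the covariance matrix of the observations. Section \ref{sec:known} treats the drift for known $H$. Section \ref{sec:H} gives the bound on the Hurst estimator that is needed in Section \ref{sec:unknown}, where $H$ is unknown. Three technical lemmas are proved in Appendix \ref{app}.

\section{Auxiliary facts}\label{sec:aux}
Fix a nondegenerate compact rectangle $K=[\theta_-,\theta_+]\times[H_-,H_+]$ in $\Theta=(0,\infty)\times(0,1)$, and a compact subset $K_0$ of its interior. Likelihoods are maximized over $K$; Remark \ref{rmk:K} removes this restriction. Positive constants such as $c,C,\tau_0,\eta$ depend only on $K$, and also on $K_0$ in statements that mention it. \emph{They never depend on the design.} In all estimates we assume $\tau\ge1$. Counting separately the $k$ with $\ell_k\ge e^{-y}$ and with $\ell_k<e^{-y}$ gives
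\begin{equation}\label{count}
N\le e^y\tau+J/y^2,\qquad y>0 .
\end{equation}
The operator, Hilbert-Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\tr}$. We write $\Kol(F)=\sup_x|\P(F\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.

\subsection{A brief review of Gaussian likelihoods}
For a smooth family of laws $\mathcal N(0,\Sigma)$ of a vector $Z\in\R^n$, the scores and the Fisher information are
\begin{equation}\label{gauss}
\tfrac12Z^\top\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}Z-\tfrac12\tr(\Sigma^{-1}\partial_i\Sigma),\qquad
\tfrac12\tr(\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}\partial_j\Sigma).
\end{equation}
For positive definite $\Sigma,\Sigma'$ let $\mu_j$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, and put $\dist(\Sigma,\Sigma')=(\sum_j\log^2\mu_j)^{1/2}$. This is the Riemannian distance for the length element $\|\Sigma^{-1/2}\mathrm d\Sigma\,\Sigma^{-1/2}\|_\HS$, see \cite[Chapter 6]{bh}. A path with Fisher information $i(s)$ therefore has length $\int\sqrt{2i(s)}\ud s$. In particular, $\dist$ is unchanged by invertible linear maps of the data, and does not increase when observations are discarded. Let $s_j(\Sigma)$ be the conditional variance of $Z_j$ given $Z_1,\dots,Z_{j-1}$.

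\begin{lma}\label{lma:dist}
Let $d=\dist(\Sigma,\Sigma')$, and let $f,f'$ be the two Gaussian densities. Then
\begin{gather}
d^2\ge\sum_j\log^2\frac{s_j(\Sigma')}{s_j(\Sigma)}\ge\frac1n\log^2\frac{\det\Sigma'}{\det\Sigma},\label{chol}\\
e^{-d^2/16}\le\int\sqrt{ff'}\le\sqrt2\,e^{-d/4}.\label{aff}
\end{gather}
\end{lma}
\begin{proof}
Along a path write $\Sigma=LL^\top$ with $L$ lower triangular. The length element is the Hilbert-Schmidt norm of $L^{-1}\mathrm dL+(L^{-1}\mathrm dL)^\top$, whose diagonal entries are $\mathrm d\log s_j$. This proves the first inequality in \eqref{chol}. The second is Cauchy-Schwarz. Next, the integral in \eqref{aff} equals $\prod_j(\cosh x_j)^{-1/2}$ with $x_j=\frac12\log\mu_j$, and comparison of power series gives $\cosh|x|\le\prod_j\cosh x_j\le e^{|x|^2/2}$.
\end{proof}

\begin{lma}\label{lma:tail}
Let $\mathcal N(0,\Sigma_u)$ be a smooth family indexed by a compact box in $\R$ or $\R^2$ that contains $0$ and has sides at least $1$. Suppose that the Fisher information is bounded by $C_1$ and that $\dist(\Sigma_0,\Sigma_u)\ge c_1|u|$. Then every MLE satisfies $\P_0(|\widehat u|\ge x)\le Ce^{-cx}$ for $x\ge0$, where $c,C$ depend only on $c_1,C_1$.
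\end{lma}
\begin{proof}
Let $\mathcal L(u)=\mathrm d\P_u/\mathrm d\P_0$, and tile the box by boxes $\mathcal Q$ with sides in $[1,2]$. The Sobolev inequality $\sup_{\mathcal Q}|f|^3\le C\int_{\mathcal Q}(|f|^3+|\nabla f|^3)$ for $f=\mathcal L^{1/4}$, followed by Cauchy-Schwarz, gives
\[
\P_0(\widehat u\in\mathcal Q)\le\E_0\sup_{\mathcal Q}\mathcal L^{3/4}\le C\int_{\mathcal Q}\big(\E_0\mathcal L(u)^{1/2}\big)^{1/2}\big(1+\E_u|\nabla\log\mathcal L(u)|^6\big)^{1/2}\ud u .
\]
Under $\P_u$ the scores are centered Gaussian quadratic forms with bounded variance, so their sixth moments are bounded. By \eqref{aff} the integrand is at most $Ce^{-c|u|}$. Now sum over the tiles that meet $\{|u|\ge x\}$.
\end{proof}

We also use the van Trees inequality \cite{gl} with the squared cosine prior. If a smooth Gaussian family $(\P_s)_{|s|\le b}$ has Fisher information at most $i$, then every estimator $s^*$ satisfies
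\begin{equation}\label{vt}
\sup_{|s|\le b}\E_s(s^*-s)^2\ge(i+\pi^2/b^2)^{-1}.
\end{equation}

\subsection{The fractional Ornstein-Uhlenbeck process of the second kind}

\subsubsection{The noise}
Write $\hat\varphi(\lambda)=\int e^{-i\lambda s}\varphi(s)\ud s$ and $\br\lambda=(1+\lambda^2)^{1/2}$. The Sobolev space $W^q$ on $\R$ has norm $\|\varphi\|_q^2=\frac1{2\pi}\int|\hat\varphi|^2\br\lambda^{2q}\ud\lambda$. Define
\begin{gather*}
g_h(\lambda)=\Gamma(2h+1)h^{2h-1}\sin(\pi h)\,\frac{\Gamma(1-h+ih\lambda)\Gamma(1-h-ih\lambda)}{\Gamma(\frac12+ih\lambda)\Gamma(\frac12-ih\lambda)},\\
\G_h(\varphi,\psi)=\frac1{2\pi}\int\hat\varphi(\lambda)\hat\psi(-\lambda)g_h(\lambda)\ud\lambda .
\end{gather*}
The next lemma is a form of the known spectral density of the Lamperti transform of $B$ (see \cite{np}). We include a proof to fix the normalization.

\begin{lma}\label{lma:spec}
If $\varphi$ is real, piecewise $C^1$ and compactly supported in $[0,\infty)$, then $\E(\int\varphi\ud Y)^2=\G_H(\varphi,\varphi)$.
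\end{lma}
\begin{proof}
The process $L_t=e^{-t}B_{He^{t/H}}$ is stationary, with covariance
\[
c_L(t)=H^{2H}\big(\cosh t-\tfrac12|2\sinh(t/2H)|^{2H}\big).
\]
Since $\int\varphi\ud Y=\int L_t\,(\varphi\ud t-\mathrm d\varphi)$, it suffices to show that $(1+\lambda^2)\hat c_L=g_H$. For $H>\frac12$, differentiation gives $c_L-c_L''=(2H-1)H^{2H-1}|2\sinh(t/2H)|^{2H-2}$. The Beta integral then yields
\[
(1+\lambda^2)\hat c_L(\lambda)=\Gamma(2H+1)H^{2H-1}\re\frac{\Gamma(1-H+iH\lambda)}{\Gamma(H+iH\lambda)},
\]
which equals $g_H(\lambda)$ by the reflection formula. For $x>0$ we have
\[
2H^{-2H}c_L(Hx)=e^{-Hx}+e^{Hx}\big(1-(1-e^{-x})^{2H}\big).
\]
This is holomorphic in $0<\re H<1$ and decays exponentially in $x$, locally uniformly in $H$. Analytic continuation with $H\lambda$ fixed extends the identity to all $H\in(0,1)$.
\end{proof}

Choose $a\in(0,\frac12)$ and $0<\varepsilon<\min(\frac1{12},\frac{\theta_-}2)$ such that $|\frac12-H|+4\varepsilon\le a$ on $[H_-,H_+]$. If $\varepsilon$ is small, $g_h(\lambda)$ is holomorphic in $h$ within distance $\varepsilon$ of this interval, for every real $\lambda$. Stirling's formula gives there
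\begin{equation}\label{g}
|g_h(\lambda)|\le C\br\lambda^{1-2\re h},\qquad\text{and}\qquad g_h(\lambda)\ge c\br\lambda^{1-2h}\ \text{ for real }h.
\end{equation}
It also gives $|\partial_\lambda\log g_H|\le C$. Note that $g_{1/2}=1$.

\subsubsection{The covariance matrix of the observations}
Fix a base point $p=(\theta,H)\in K$, and put $\rho=\frac12-H$ and $r=\rho-2\varepsilon$. The running parameter is $(\vartheta,h)$. Let
\[
u_k(s)=c_ke^{-\theta(t_k-s)}\mathbf 1_{(t_{k-1},t_k]}(s),\qquad Z_k=c_k\big(X_{t_k}-e^{-\theta\Delta_k}X_{t_{k-1}}\big),
\]
where $c_k>0$ makes $\|u_k\|_0=1$. The vector $Z$ is a fixed invertible linear image of the data. Likelihood ratios, scores and information can thus be computed from its covariance matrix $\Sigma(\vartheta,h)$.

For $x\in\mathbb C^N$ put $\iota x=\sum_kx_ku_k$. For an even function $f$ define the matrix $\T(f)$, and then $\Lambda$, by
\[
\T(f)_{jk}=\frac1{2\pi}\int\hat u_j(\lambda)\hat u_k(-\lambda)f(\lambda)\ud\lambda,\qquad \Lambda=\T(\br\lambda^{2a})^{1/(2a)}\ge\mathrm{Id}.
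\]
Lemma \ref{lma:sob} shows that, for $|q|\le a$,
\begin{gather}
c|\Lambda^qx|\le\|\iota x\|_q\le C|\Lambda^qx|,\label{equiv}\\
\|\iota\Lambda^{-q}\|^2_{\HS(\mathbb C^N\to W^{q-3/4})}\le C\tau,\label{hs}\\
\|\Lambda\|\le C\max_k\ell_k^{-1},\qquad\big|\,\|\log\Lambda\|_\HS-\sqrt J\,\big|\le C\sqrt N.\label{log}
\end{gather}

Let $e_\vartheta(s)=e^{-\vartheta s}\mathbf 1_{s>0}$ and $\check e_\vartheta(s)=e_\vartheta(-s)$, and let $R_\vartheta$ be the Fourier multiplier $(\theta-i\lambda)/(\vartheta-i\lambda)$. With $v=\iota x$ we have $x^\top Z=\int v\,(\mathrm dX+\theta X\ud s)$. Under $(\vartheta,h)$, Fubini's theorem turns this into the integral against $\mathrm dY$ of
\[
v+(\theta-\vartheta)\mathbf 1_{(0,\infty)}\,(\check e_\vartheta*v)=R_\vartheta v+(\vartheta-\theta)\Big(\int ve_\vartheta\Big)\check e_\vartheta .
\]
Put $\alpha_k=\int u_ke_\vartheta$ and $\beta_k=\G_h(\check e_\vartheta,R_\vartheta u_k)$. Lemma \ref{lma:spec} gives
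\begin{equation}\label{Sigma}
\begin{split}
\Sigma(\vartheta,h)&=\T\Big(g_h\frac{\theta^2+\lambda^2}{\vartheta^2+\lambda^2}\Big)+\Sigma^\circ,\\
\Sigma^\circ&=(\vartheta-\theta)(\alpha\beta^\top+\beta\alpha^\top)+(\vartheta-\theta)^2\G_h(\check e_\vartheta,\check e_\vartheta)\alpha\alpha^\top .
\end{split}
\end{equation}
This formula extends $\Sigma$ to a holomorphic symmetric matrix on $D_\varepsilon$, where $D_\eta=\{(\vartheta,h)\in\mathbb C^2:|\vartheta-\theta|<\eta,\ |h-H|<\eta\}$. We denote the entries of the Fisher information matrix by $I=I_{\theta\theta}$, $I_{\theta H}$ and $I_{HH}$.

\begin{prop}\label{prop:key}
There is $\eta>0$ such that $\Sigma$ is invertible on $D_\eta$ and, on this set,
\begin{equation}\label{key}
\|\Lambda^r\Sigma^{-1}\Lambda^\rho\|\le C,\quad
\|\Lambda^{-r}\partial_\vartheta\Sigma\,\Lambda^{-r}\|\le C,\quad
\|\Lambda^{-r}\partial_\vartheta\Sigma\,\Lambda^{-r}\|_{\tr}\le C\tau .
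\end{equation}
The functions $I$ and $I_{\theta H}$ extend holomorphically to $D_\eta$, with modulus at most $C\tau$. Moreover $I_{HH}(p)\le C(\tau+J)$.
\end{prop}
\begin{proof}
On $D_\varepsilon$ we have $\|e_\vartheta\|_a\le C$ because $a<\frac12$. Also $a+r\ge1-2\re h$ and $|r|\le a$. Hence \eqref{g} and \eqref{equiv} bound $|\Lambda^{-r}\alpha|$, $|\Lambda^{-r}\beta|$ and $|\G_h(\check e_\vartheta,\check e_\vartheta)|$ by $C$. Therefore
\begin{equation}\label{rank}
\|\Lambda^{-r}\Sigma^\circ\Lambda^{-r}\|_{\tr}\le C\ \text{ on }D_\varepsilon,\qquad
\|\Lambda^{-r}\partial_\vartheta\Sigma^\circ\Lambda^{-r}\|_{\tr}\le C\ \text{ on }D_{\varepsilon/2},
\end{equation}
the second bound by Cauchy's estimate. The $\vartheta$-derivative of the symbol in \eqref{Sigma} has modulus at most $C\br\lambda^{2\rho+2\varepsilon-2}\le C\br\lambda^{2(r-3/4)}$. So it defines a bounded bilinear form on $W^{r-3/4}$. We compose this form on both sides with $\iota\Lambda^{-r}$, which is bounded by \eqref{equiv} and satisfies \eqref{hs}. Together with \eqref{rank}, this proves the last two bounds in \eqref{key}.

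Next consider the holomorphic matrix
\[
F(\vartheta,h)=\Lambda^{-\rho}\,\Sigma(\vartheta,h)\,\Lambda^{-\rho+2(h-H)} .
\]
The indices $\rho$ and $\rho-2\re(h-H)$ lie in $[r,a]$, and their sum is $1-2\re h$. By \eqref{g}, \eqref{equiv} and \eqref{rank}, we have $\|F\|\le C$ on $D_\varepsilon$ and $F(p)\ge c\,\mathrm{Id}$. Cauchy's estimate gives $\|F-F(p)\|\le c/2$ on some $D_\eta$, and there $\|F^{-1}\|\le2/c$. The first bound in \eqref{key} follows, because $\Lambda\ge\mathrm{Id}$ and
\[
\Lambda^r\Sigma^{-1}\Lambda^\rho=\Lambda^{-2\varepsilon+2(h-H)}F^{-1}.
\]

In particular $F_1=\Lambda^r\Sigma^{-1}\Lambda^r$ is bounded, and so is $\partial_hF_1$ after halving $\eta$. With $F_2=\Lambda^{-r}\partial_\vartheta\Sigma\,\Lambda^{-r}$, formula \eqref{gauss} reads $I=\frac12\tr(F_1F_2F_1F_2)$ and $I_{\theta H}=-\frac12\tr(\partial_hF_1\,F_2)$. These are the required extensions. Finally, at $p$ we have $\Lambda^{-\rho}\partial_h\Sigma\,\Lambda^{-\rho}=\partial_hF-2F\log\Lambda$. Thus $I_{HH}(p)\le C(N+J)\le C(\tau+J)$ by \eqref{log} and \eqref{count}.
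\end{proof}

Put $M(\lambda)=2\theta/(\theta^2+\lambda^2)$. At the base point, \eqref{Sigma} gives
\begin{equation}\label{A}
\Sigma^{-1/2}\partial_\vartheta\Sigma\,\Sigma^{-1/2}=A^\circ-A,\qquad A=\Sigma^{-1/2}\T(Mg_H)\Sigma^{-1/2},
\end{equation}
with $A^\circ=\Sigma^{-1/2}\partial_\vartheta\Sigma^\circ\,\Sigma^{-1/2}$. Since $\Sigma(p)=\T(g_H)\ge c\Lambda^{2r}$, the bounds \eqref{key} and \eqref{rank} yield
\begin{equation}\label{Abounds}
0\le A\le\tfrac2\theta\,\mathrm{Id},\quad\|A^\circ\|_{\tr}\le C,\quad\tr A\le C\tau,\quad 2I=\tr A^2+O(1).
\end{equation}

\begin{prop}\label{prop:sep}
There is $\tau_0$ such that, for $\tau\ge\tau_0$ and $(\theta,H),(\vartheta,h)\in K$,
\begin{equation}\label{sep}
\dist\big(\Sigma(\theta,H),\Sigma(\vartheta,h)\big)\ge\sqrt\tau\,\big(c|\vartheta-\theta|-C|h-H|\big).
\end{equation}
Consequently $c\tau\le I\le C\tau$ on $K$.
\end{prop}
\begin{proof}
Starting from $0$, repeatedly select the first observation time that is at least $1$ later than the last selected time. Between two selected times the $\ell_k$ sum to at most $2$, and after the last one they sum to less than $1$. So we obtain $n\ge(\tau-1)/2$ times with all gaps at least $1$. Discarding the other observations does not increase $\dist$. We work with the selected design, for which $\tau$ becomes $n$ and $J$ becomes $0$. Note also that $n\le\tau$.

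At any base point, \eqref{log} now gives $\|\Lambda\|\le C$, so $\|\iota x\|_a\le C\|\iota x\|_0$. H\"older's inequality $\|v\|_0^{2+a}\le\|v\|_a^2\|v\|_{-2}^a$ then gives $\|\iota x\|_{-2}\ge c\|\iota x\|_0$. Since $Mg_H\ge c\br\lambda^{-4}$, we get $A\ge c\,\mathrm{Id}$. Hence, for large $n$,
\[
\partial_\vartheta\log\det\Sigma=\tr(A^\circ-A)\le-cn .
\]
This derivative is unchanged by fixed linear maps of the data, so the bound holds throughout $K$. By \eqref{chol}, the distance between $\Sigma(\theta,H)$ and $\Sigma(\vartheta,H)$ is at least $c\sqrt n|\vartheta-\theta|$. The distance between $\Sigma(\vartheta,H)$ and $\Sigma(\vartheta,h)$ is at most $C\sqrt n|h-H|$, because $I_{HH}\le Cn$. This proves \eqref{sep}. Taking $h=H$ and $\vartheta\to\theta$ in \eqref{sep} gives $I\ge c\tau$ for the original design.
\end{proof}

\section{Estimation of the drift parameter when $H$ is known}\label{sec:known}
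Let $\widehat\theta$ be a measurable maximizer of the likelihood over $[\theta_-,\theta_+]$, with $H$ at its true value. Let $S(\vartheta,h)$ be the $\vartheta$-derivative of the log-likelihood. We take the true parameter $p=(\theta,H)$ as base point, and write $Z=\Sigma(p)^{1/2}\xi$ with $\xi$ standard normal. We first describe the score. A wrong value of $h$ is allowed, for later use.

\begin{lma}\label{lma:score}
Let $p\in K_0$ and $\tau\ge\tau_0$. On $D_\eta$ we have
\[
S=m+\xi^\top V\xi-\tr V,\qquad\|V\|\le C,\qquad\|V\|_{\tr}+|m|\le C\tau,
\]
where the function $m$ and the symmetric matrix $V$ are deterministic, holomorphic, and real at real points. At $p$,
\[
m=0,\qquad\partial_\vartheta m=-I,\qquad V=\tfrac12(A^\circ-A),\qquad 2\tr V^2=I .
\]
Moreover, there is $\eta_1>0$ such that the square $U=D_{\eta_1}\cap\R^2$ lies in $K$ and, with probability at least $1-C/\tau$,
\begin{equation}\label{mono}
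\partial_\vartheta S\le-I/2\quad\text{and}\quad|\partial_hS|\le C\tau\qquad\text{on }U.
\end{equation}
\end{lma}
\begin{proof}
By \eqref{gauss} the representation holds with
\[
V=\tfrac12\Sigma(p)^{1/2}\Sigma^{-1}\partial_\vartheta\Sigma\,\Sigma^{-1}\Sigma(p)^{1/2},\qquad m=\tr V-\tfrac12\tr(\Sigma^{-1}\partial_\vartheta\Sigma).
\]
The identities at $p$ follow by substitution and differentiation. The bounds follow from \eqref{key}, the transpose of its first estimate, and $\|\Lambda^{-\rho}\Sigma(p)^{1/2}\|\le C$.

On $D_\eta$ we have $\E|S-m|^2=2\|V\|_\HS^2\le C\tau$. Cauchy's integral formula therefore gives $\E\sup_{D_{\eta/2}}|\nabla(S-m)|^2\le C\tau$. By Chebyshev's inequality, $|\nabla(S-m)|\le I/4$ on $D_{\eta/2}$ with probability at least $1-C/\tau$. The first and second derivatives of $m$ are $O(\tau)$ there. Hence $\partial_\vartheta m\le-3I/4$ on $U$ if $\eta_1$ is small, and \eqref{mono} follows.
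\end{proof}

\begin{thm}\label{thm:known}
There is $\tau_0$ such that the following holds for every design with $\tau\ge\tau_0$. For $(\theta,H)\in K$,
\begin{equation}\label{tail1}
\P\big(\sqrt\tau\,|\widehat\theta-\theta|\ge x\big)\le Ce^{-cx},\qquad x\ge0 .
\end{equation}
For $(\theta,H)\in K_0$,
\begin{equation}\label{BE}
c\,\tau^{-1/2}\le\Kol\big(\sqrt I(\widehat\theta-\theta)\big)\le C\tau^{-1/2}.
\end{equation}
\end{thm}
\begin{proof}
The bound \eqref{tail1} follows from Proposition \ref{prop:sep} and Lemma \ref{lma:tail} with $u=\sqrt\tau(\vartheta-\theta)$.

\emph{Upper bound.} With probability at least $1-C/\tau$, both \eqref{mono} and $|\widehat\theta-\theta|<\eta_1$ hold. On this event $\widehat\theta$ is the zero of the decreasing function $S(\cdot,H)$ on $(\theta-\eta_1,\theta+\eta_1)$. For $\vartheta$ in this interval we obtain
\begin{equation}\label{switch}
\big|\P(\widehat\theta\le\vartheta)-\P\big(S(\vartheta,H)\le0\big)\big|\le C/\tau .
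\end{equation}
Take $\vartheta=\theta+x/\sqrt I$, and put $s^2=2\tr V(\vartheta,H)^2$. Both $m$ and $\tr V^2$ are holomorphic and $O(\tau)$. Taylor's formula gives
\[
s^2=I\big(1+O(|x|\tau^{-1/2})\big),\qquad-m(\vartheta,H)/s=x\big(1+O(|x|\tau^{-1/2})\big)
\]
for $|x|\le\eta_2\sqrt I$, where $\eta_2<\eta_1$ is so small that both factors in parentheses lie in $[\frac12,2]$. After diagonalizing $V$, the variable $S-m$ is a sum of independent terms $v_j(\xi_j^2-1)$ with $|v_j|\le C$. The classical Berry-Esseen theorem gives
\[
\big|\P(S(\vartheta,H)\le0)-\Phi(-m/s)\big|\le Cs^{-3}\sum_j|v_j|^3\le C\tau^{-1/2}.
\]
Also $|\Phi(-m/s)-\Phi(x)|\le C\tau^{-1/2}x^2e^{-x^2/8}$. This settles $|x|\le\eta_2\sqrt I$. The remaining $x$ are covered by \eqref{tail1}.

\emph{Lower bound.} We use \eqref{switch} at $\vartheta=\theta$. The variable $S(p)/\sqrt I$ has the law of $\sum_j\gamma_j(\xi_j^2-1)$, where $\sum_j\gamma_j^2=\frac12$ and $|\gamma_j|\le C\tau^{-1/2}$. By \eqref{Abounds}, for large $\tau$ we have $\tr A^3\ge(\tr A^2)^2/\tr A\ge c\tau$, and so
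\[
\kappa:=\sum_j\gamma_j^3=\frac{-\tr A^3+O(1)}{8I^{3/2}}\le-c\,\tau^{-1/2}.
\]
The characteristic function of $S(p)/\sqrt I$ is $\phi(t)e^{i\omega(t)}$, where
\[
\phi(t)=\prod_j(1+4\gamma_j^2t^2)^{-1/4},\qquad\omega(t)=\sum_j\big(\tfrac12\arctan(2\gamma_jt)-\gamma_jt\big).
\]
Once $48\gamma_j^2\le1$ for all $j$, concavity of the logarithm gives $e^{-t^2/2}\le\phi(t)\le(1+t^2/12)^{-6}$. Taylor's formula gives $\sin\omega(t)=-\frac43\kappa t^3+O(\tau^{-3/2}(t^5+t^9))$ for all $t>0$. By Fourier inversion,
\[
\P(S(p)\le0)-\frac12=-\frac1\pi\int_0^\infty\phi(t)\frac{\sin\omega(t)}t\ud t=\frac{4\kappa}{3\pi}\int_0^\infty t^2\phi(t)\ud t+O(\tau^{-3/2}).
\]
Thus $\P(\widehat\theta\le\theta)\le\frac12-c\tau^{-1/2}$ when $\tau_0$ is large.
\end{proof}

Now take any sequence of designs, the $N$th having $N$ points. The associated quantities receive the index $N$.

\begin{thm}\label{thm:eff}
Let $H$ be known. An estimator that is consistent for all $\theta\in[\theta_-,\theta_+]$ exists if and only if $\tau_N\to\infty$. In that case, for $p=(\theta,H)$ in the interior of $K$ and any estimators $\theta_N^*$,
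\begin{equation}\label{lam}
\lim_{b\to\infty}\liminf_{N\to\infty}\sup_{|\vartheta-\theta|\le b/\sqrt{\tau_N}}I_N(p)\,\E_{\vartheta,H}(\theta^*_N-\vartheta)^2\ge1 .
\end{equation}
For $\theta_N^*=\widehat\theta_N$ the supremum tends to $1$ for every $b$. If $\tau_N/\log^2N\to\infty$, then $\widehat\theta_N\to\theta$ almost surely.
\end{thm}
\begin{proof}
Consistency and almost sure convergence follow from \eqref{tail1} and the Borel-Cantelli lemma. Suppose that $\tau_N$ is bounded along a subsequence. Adding an observation at $T_N+1$, we may assume $\tau_N\ge1$. Since $I_N\le C\tau_N$, the distance between the covariance matrices for $\theta_-$ and $\theta_+$ stays bounded. By \eqref{aff}, the total variation distance between the two laws stays away from $1$. So there is no consistent test between them, and no consistent estimator.

Let $\tau_N\to\infty$. Proposition \ref{prop:key} and Cauchy's estimate give
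\begin{equation}\label{lip}
|I_N(p')-I_N(p)|+|I_{\theta H,N}(p')-I_{\theta H,N}(p)|\le C\tau_N|p'-p|
\end{equation}
for $p'$ near $p$. Hence the family $\vartheta=\theta+s/\sqrt{I_N(p)}$ has information $1+o(1)$ uniformly for bounded $s$, and \eqref{vt} proves \eqref{lam}. Finally, \eqref{BE} and \eqref{tail1} show that $I_N\E(\widehat\theta_N-\theta)^2\to1$ uniformly on $K_0$. Take $K_0$ to be a neighbourhood of $p$ and use \eqref{lip}.
\end{proof}

\section{Estimation of the Hurst parameter $H$}\label{sec:H}
Let $(\widetilde\theta,\widetilde H)$ be a measurable maximizer of the likelihood over $K$, and put $\delta=\sqrt{\tau/J}$.

\begin{thm}\label{thm:H}
There are $\tau_0$ and $\delta_0\in(0,\frac12)$ such that, for $(\theta,H)\in K$ and every design with $\tau\ge\tau_0$ and $\delta\le\delta_0$,
\begin{equation}\label{tail2}
\P\big(\sqrt\tau\,|\widetilde\theta-\theta|+\sqrt J\,|\widetilde H-H|\ge x\big)\le Ce^{-cx},\qquad x\ge0 .
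\end{equation}
\end{thm}
\begin{proof}
Write $\Sigma(\theta,h)=\T(g_h)=\Lambda^{1/2-h}\widetilde F(h)\Lambda^{1/2-h}$. By \eqref{g} and \eqref{equiv}, $\widetilde F$ is holomorphic and bounded within distance $\varepsilon$ of $[H_-,H_+]$, and $\widetilde F\ge c\,\mathrm{Id}$ on this interval. Hence $\|\widetilde F'\|\le C$ there, and
\[
\dist\big(\widetilde F(H),\widetilde F(h)\big)\le C\sqrt N|h-H| .
\]
Use an orthonormal basis of eigenvectors of $\Lambda$, with eigenvalues $\lambda_j$. In this basis $s_j(\Sigma(\theta,h))=\lambda_j^{1-2h}s_j(\widetilde F(h))$. Applying \eqref{chol} to both $\Sigma$ and $\widetilde F$, we get
\[
\dist\big(\Sigma(\theta,H),\Sigma(\theta,h)\big)\ge\big(2\|\log\Lambda\|_\HS-C\sqrt N\big)|h-H| .
\]
By \eqref{count}, $N/J$ is as small as we wish when $\delta_0$ is small. By \eqref{log}, the right side is then at least $\sqrt J|h-H|$.

Put $u=(u_1,u_2)=(\sqrt\tau(\vartheta-\theta),\sqrt J(h-H))$ and $d=\dist(\Sigma(\theta,H),\Sigma(\vartheta,h))$. The last estimate and $I\le C\tau$ give the first inequality below, and \eqref{sep} gives the second:
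\[
d\ge|u_2|-C|u_1|,\qquad d\ge c|u_1|-C\delta|u_2| .
\]
Add $c/(2C)$ times the first to the second. For small $\delta_0$ this gives $d\ge c'|u|$. The Fisher information for $u$ is bounded by Proposition \ref{prop:key}, so Lemma \ref{lma:tail} applies.
\end{proof}

\section{Estimation of the drift parameter when $H$ is unknown}\label{sec:unknown}

\begin{thm}\label{thm:unknown}
For $(\theta,H)\in K_0$ and every design with $\tau\ge\tau_0$ and $\delta\le\delta_0$,
\begin{equation}\label{BE2}
\Kol\big(\sqrt I(\widetilde\theta-\theta)\big)\le C\big(\tau^{-1/2}+\delta\log(1/\delta)\big).
\end{equation}
Along such designs, $(\widetilde\theta_N,\widetilde H_N)\to(\theta,H)$ almost surely if $\tau_N/\log^2N\to\infty$.
\end{thm}
\begin{proof}
By \eqref{tail1}, \eqref{tail2} and Lemma \ref{lma:score}, with probability at least $1-C/\tau$ the points $(\widehat\theta,H)$ and $(\widetilde\theta,\widetilde H)$ lie in $U$ and \eqref{mono} holds. Both points are then zeros of $S$, so the mean value theorem gives $|\widetilde\theta-\widehat\theta|\le C|\widetilde H-H|$. Therefore
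\[
\sqrt I\,|\widetilde\theta-\widehat\theta|\le C\delta\sqrt J\,|\widetilde H-H| .
\]
By \eqref{tail2}, the right side is at most $C\delta\log(1/\delta)$ outside an event of probability $C\delta$. Now use \eqref{BE} and the inequality $\Kol(F+G)\le\Kol(F)+\P(|G|>t)+t$. The last claim follows from \eqref{tail2} and the Borel-Cantelli lemma.
\end{proof}

To show that the condition $\delta\to0$ cannot be weakened, define for $p\in\Theta$
\[
\mathcal R(p)=\lim_{b\to\infty}\limsup_{N\to\infty}\ \inf_{\theta^*}\ \sup_{|(\vartheta,h)-p|\le b/\sqrt{\tau_N}}I_N(p)\,\E_{\vartheta,h}(\theta^*-\vartheta)^2,
\]
where the infimum runs over all estimators based on the $N$th design. By Theorem \ref{thm:eff}, the same quantity with $h$ fixed at $H$ equals $1$. So $\mathcal R(p)\ge1$ measures the cost of not knowing $H$.

\begin{thm}\label{thm:iff}
Consider any sequence of designs with $\tau_N\to\infty$.
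\begin{itemize}
\item[(i)] If $J_N/\tau_N\to\infty$, then $\mathcal R=1$ on $\Theta$, and $\widetilde\theta_N$ attains this value at every interior point of $K$.
\item[(ii)] Otherwise $\mathcal R>1$ on an open subset of $\Theta$ whose complement has Lebesgue measure zero.
\end{itemize}
\end{thm}
\begin{proof}
(i) By \eqref{BE2} and \eqref{tail2}, $I_N\E(\widetilde\theta_N-\theta)^2\to1$ uniformly on $K_0$. The claim follows from \eqref{lip}, since $K$ and $K_0$ are arbitrary.

(ii) Pass to a subsequence on which $J_N/\tau_N$ is bounded. By \eqref{count}, $N/\tau_N$ is bounded too. Put $f_N=I_{\theta H,N}/\tau_N$. By Proposition \ref{prop:key}, each point of $\Theta$ has a complex neighbourhood on which all $f_N$ are holomorphic and uniformly bounded. Montel's theorem and a diagonal argument give a further subsequence along which $f_N$ converges on $\Theta$ to a real analytic function $f$. Lemma \ref{lma:half} shows that $f(\theta,\frac12)>0$ for large $\theta$. As $\Theta$ is connected, the zero set of $f$ is closed and has measure zero.

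Fix $p$ with $f(p)\ne0$. Along the subsequence, $I_N$ and $I_{HH,N}$ are at most $C_1\tau_N$ near $p$, for some $C_1$. Put $z=-f(p)/C_1$, and consider the family $p_s=p+s(1,z)/\sqrt{I_N(p)}$. By \eqref{lip}, uniformly for bounded $s$, its information is
\begin{align*}
\frac{(I_N+2zI_{\theta H,N}+z^2I_{HH,N})(p_s)}{I_N(p)}&\le1+\frac{\tau_N}{I_N(p)}\big(2zf(p)+C_1z^2\big)+o(1)\\
&\le1-\frac{f(p)^2}{C_1^2}+o(1).
\end{align*}
Apply \eqref{vt} to $s^*=\sqrt{I_N(p)}(\theta^*-\theta)$ and let $b\to\infty$. This gives $\mathcal R(p)>1$.
\end{proof}

\begin{exm}
For a constant step $\Delta$ we have $\tau=N(\Delta\wedge1)$ and $J/\tau=\log^2(\Delta\wedge1)/(\Delta\wedge1)$. So Theorem \ref{thm:eff} covers vanishing, fixed and diverging steps, and ignorance of $H$ is free exactly when $\Delta\to0$. In general the mesh need not vanish. If we observe at the times $1,2,\dots,N-1$ and $N-1+e^{-y_N}$, with $y_N>0$, then ignorance of $H$ is free exactly when $y_N/\sqrt N\to\infty$.
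\end{exm}

\begin{cor}\label{cor:mesh}
Let $(\theta,H)\in K_0$, $T\ge1$ and $\Delta=\max_k\Delta_k\le1$. Then
\begin{align*}
\Kol\Big(\sqrt{T/(2\theta)}\,(\widehat\theta-\theta)\Big)&\le C\big(T^{-1/2}+\Delta\big),\\
\Kol\Big(\sqrt{T/(2\theta)}\,(\widetilde\theta-\theta)\Big)&\le C\big(T^{-1/2}+\Delta^{1/2}\big).
\end{align*}
In particular, both bounds are $O(T^{-1/2})$ when $N\Delta^2$ is bounded.
\end{cor}
\begin{proof}
We may assume that $T$ is large and $\Delta$ is small. Here $\tau=T$, and Lemma \ref{lma:mesh} gives $2\theta I/T=1+O(T^{-1/2}+\Delta)$. Moreover $J\ge(T/\Delta)\log^2\Delta$, so $\delta\log(1/\delta)\le C\Delta^{1/2}$. Apply \eqref{BE} and \eqref{BE2}. For the last claim note that $T\Delta\le N\Delta^2$.
\end{proof}

\begin{rmk}
The stationary $\text{fOU}_2$ process has spectral density $f=g_H/(2\pi(\theta^2+\lambda^2))$. The moment estimator of \cite{av} inverts $\Psi(\theta)=\int f$, and $\Psi'=-\int Mf$. Its asymptotic variance is
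\[
\sigma_\theta^2=\frac{4\pi\int f^2}{(\int Mf)^2}\ge\frac{4\pi}{\int M^2}=2\theta .
\]
Equality in Cauchy-Schwarz requires $g_H$ to be constant, that is, $H=\frac12$. Now fix $\theta$ and let $H\to1$. The integral $\int f\le\max(1,\theta^{-2})c_L(0)$ stays bounded, whereas $g_H$ has order $(1-H)^{-1}$ on $|\lambda|\le1-H$. Hence $\sigma_\theta^2\to\infty$.
\end{rmk}

\begin{rmk}\label{rmk:K}
Prior bounds on the parameters can be avoided. Let $\tau_N\to\infty$, and also $\delta_N\to0$ if $H$ is unknown. Let rectangles $K^N$ increase to $\Theta$ so slowly that \eqref{tail1}, respectively \eqref{tail2}, applies to $K^N$ for large $N$, with right side at most $\exp(-\tau_N^{1/8})$ at $x=\tau_N^{1/4}$. This choice depends only on the designs. Outside an event of that probability, the maximizer over $K^N$ is also a maximizer over any fixed rectangle around the true parameter, for large $N$. So it satisfies the same Kolmogorov bounds for large $N$.
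\end{rmk}

\begin{rmk}
Our condition $\tau_N/\log^2N\to\infty$ for almost sure convergence holds for all meshes that \cite{av} allows when $H$ is unknown. For known $H$, \cite[Theorem 3.2]{av} also permits more slowly growing $T_N$. Under its hypotheses, replace $\widehat\theta_N$ by the moment estimator whenever the two differ by more than $T_N^{-1/4}$. The result is strongly consistent by that theorem. It keeps the limit law $\mathcal N(0,2\theta)$, because the probability of a replacement tends to zero.
\end{rmk}

\begin{rmk}
As in \cite{av}, the noise in \eqref{model} has no unknown scale factor, and the criterion $J/\tau\to\infty$ uses this. In case (ii) of Theorem \ref{thm:iff} we do not determine the value of $\mathcal R$.
\end{rmk}

\appendix
\section{Computations used in the proofs}\label{app}
Let $\iota^*\varphi=(\int\varphi u_k)_{k\le N}$. Then $\iota^*\iota=\mathrm{Id}$, and $\Pi=\iota\iota^*$ is the orthogonal projection of $L^2(\R)$ onto the span of the $u_k$. We write $\chi$ both for $\mathbf 1_{[0,T]}$ and for multiplication by it.

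\begin{lma}\label{lma:sob}
Let $|q|\le a$. The operators $\Pi$ and $\chi$ have norm at most $C$ on $W^q$, and \eqref{equiv}--\eqref{log} hold. If $\Delta=\max_k\Delta_k\le1$, then also
\begin{equation}\label{approx}
\|\chi\varphi\|_a\le C\|\varphi\|_{W^1(0,T)},\qquad\|(\chi-\Pi)\varphi\|_a\le C\Delta^{1/2}\|\varphi\|_{W^1(0,T)} .
\end{equation}
\end{lma}
\begin{proof}
Put $Q_k=(t_{k-1},t_k)$. For an interval $Q$ let $\|\cdot\|_Q$ be the norm of $L^2(Q)$, and let
\[
[w]_Q^2=\iint_{Q^2}\frac{|w(s)-w(t)|^2}{|s-t|^{1+2a}}\ud s\ud t .
\]
Then $\|w\|_a^2$ is comparable to $\|w\|_0^2+[w]_\R^2$. Since $a<\frac12$, the fractional Hardy inequality \cite[Chapter 1, Theorem 11.2]{lm}, rescaled from $(0,1)$, states that
\[
\int_{Q_k}\frac{|w(s)|^2\ud s}{\min(s-t_{k-1},t_k-s)^{2a}}\le C\big([w]_{Q_k}^2+\Delta_k^{-2a}\|w\|^2_{Q_k}\big).
\]
Let $w$ vanish outside $[0,T]$. For $s,t$ not in the same $Q_k$ use $|w(s)-w(t)|^2\le2|w(s)|^2+2|w(t)|^2$, integrate out one variable, and apply Hardy's inequality. This gives
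\begin{equation}\label{glue}
\|w\|_a^2\le C\sum_k\big([w]_{Q_k}^2+\ell_k^{-2a}\|w\|_{Q_k}^2\big).
\end{equation}
Splitting the double integral at $|s-t|=\ell$, we also have, for any $\ell>0$,
\begin{equation}\label{split}
[w]_Q^2\le C\big(\ell^{2-2a}\|w'\|_Q^2+\ell^{-2a}\|w\|_Q^2\big).
\end{equation}

\emph{Boundedness of $\chi$ and $\Pi$.} As $T\ge\tau\ge1$, \eqref{glue} for the single interval $(0,T)$ bounds $\chi$ on $W^a$. Let $w=(\chi-\Pi)\varphi$. Since $u_k'=\theta u_k$ on $Q_k$, \eqref{split} with $\ell=1$ gives $[u_k]_{Q_k}\le C$. Hence $[w]_{Q_k}\le[\varphi]_{Q_k}+C\|\varphi\|_{Q_k}$. We also claim that
\[
\|w\|_{Q_k}\le C\ell_k^a\big([\varphi]_{Q_k}+\|\varphi\|_{Q_k}\big).
\]
This is clear if $\Delta_k\ge1$. Otherwise, let $\bar\varphi$ be the mean of $\varphi$ on $Q_k$. Then
\begin{equation}\label{best}
\|w\|_{Q_k}\le\|\varphi-\bar\varphi e^{-\theta(t_k-\cdot)}\|_{Q_k}\le\|\varphi-\bar\varphi\|_{Q_k}+\theta\Delta_k\|\varphi\|_{Q_k},
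\end{equation}
and $\|\varphi-\bar\varphi\|_{Q_k}\le\Delta_k^a[\varphi]_{Q_k}$. This proves the claim. By \eqref{glue}, $\Pi$ is bounded on $W^a$. Both operators are self-adjoint on $L^2$, so duality and interpolation give the bound on $W^q$.

\emph{Proof of \eqref{approx}.} The first bound follows from \eqref{glue} and \eqref{split} on $(0,T)$. By \eqref{best} and Poincar\'e's inequality, $\|w\|_{Q_k}\le C\Delta_k\|\varphi\|_{W^1(Q_k)}$. Also $\|w'\|_{Q_k}\le C\|\varphi\|_{W^1(Q_k)}$. Now \eqref{split} with $\ell=\Delta_k$ and \eqref{glue} give the second bound, with the factor $\Delta^{1-a}\le\Delta^{1/2}$.

\emph{Proof of \eqref{equiv}.} By definition $\|\iota x\|_a=|\Lambda^ax|$, and so $|\Lambda^a\iota^*\varphi|=\|\Pi\varphi\|_a\le C\|\varphi\|_a$. Thus
\[
\|\iota x\|_q\le C|\Lambda^qx|,\qquad|\Lambda^q\iota^*\varphi|\le C\|\varphi\|_q
\]
hold for $q=a$. They hold for $q=-a$ by duality, and for $|q|\le a$ by interpolation. Take $\varphi=\iota x$.

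\emph{Proof of \eqref{log}.} By \eqref{glue} and $[u_k]_{Q_k}\le C$, we have $\Lambda^{2a}\le C\operatorname{diag}(\ell_k^{-2a})$. Comparing ordered eigenvalues gives the bound on $\|\Lambda\|$ and $\|\log\Lambda\|_\HS\le\sqrt J+C\sqrt N$. Conversely, $\|u_k\|_{-a}^2\le C\ell_k^{2a}$. For $\Delta_k<1$ this follows by splitting the integral at $|\lambda|=1/\Delta_k$ and using $|\hat u_k|^2\le\Delta_k$; otherwise it is trivial. Jensen's inequality and \eqref{equiv} give
\[
(\log\Lambda)_{kk}\ge-\frac1{2a}\log(\Lambda^{-2a})_{kk}\ge\log(1/\ell_k)-C .
\]
Hence $\|\log\Lambda\|_\HS\ge\sqrt J-C\sqrt N$.

\emph{Proof of \eqref{hs}.} For $v=\iota x$, the distribution $\mu=\theta v-v'$ is a combination of point masses at $t_0,\dots,t_N$, and $\|\mu\|_{s-1}$ is comparable to $\|v\|_s$ for $s\le a$. The set $\bigcup_k[t_k-1,t_k+1]$ has measure at most $2+2\tau$. Convolve its indicator with a fixed smooth probability density supported in $[-\frac12,\frac12]$. The result $\zeta$ satisfies $\zeta\mu=\mu$ and $\|\zeta\|_{W^2}^2\le C\tau$. Since $\br\nu\le\sqrt2\br\lambda\br{\lambda-\nu}$, multiplication by $\zeta$ from $W^{q-1}$ to $W^{q-7/4}$ has squared Hilbert-Schmidt norm
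\[
\frac1{4\pi^2}\iint|\hat\zeta(\lambda-\nu)|^2\br\lambda^{2q-7/2}\br\nu^{2-2q}\ud\lambda\ud\nu\le C\|\zeta\|_{W^2}^2\int\br\lambda^{-3/2}\ud\lambda\le C\tau .
\]
By \eqref{equiv}, the map in \eqref{hs} is this operator composed with bounded ones.
\end{proof}

\begin{lma}\label{lma:half}
There is an absolute constant $C_0>0$ such that, for every design and every $\theta\ge e^{C_0}$,
\[
2\theta\,I_{\theta H}(\theta,\tfrac12)\ge(\log\theta-C_0)\tau-3N .
\]
\end{lma}
\begin{proof}
At the base point $(\theta,\frac12)$ we have $\Sigma=\mathrm{Id}$ and $\beta_k=\int\check e_\theta u_k=0$. So $A^\circ=0$, $A=\T(M)$, and $2I_{\theta H}=-\tr(A\,\T(w))$ with $w=\partial_hg_h|_{h=1/2}$. Cauchy's estimate for $g_h\br\lambda^{2h-1}$ near $h=\frac12$ gives
\[
w(\lambda)\le2C_0-2\log\br\lambda\le2C_0-2\log\theta+2w_+(\lambda),\qquad w_+(\lambda)=\log^+(\theta/|\lambda|).
\]
Since $0\le A\le\frac2\theta\mathrm{Id}$, we obtain
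\[
2I_{\theta H}\ge2(\log\theta-C_0)\tr A-\frac4\theta\tr\T(w_+).
\]
We have $|\hat u_k|^2\le(\int u_k)^2=\frac2\theta\tanh(\theta\Delta_k/2)\le\frac2\theta$ and $\int w_+=2\theta$. Hence $\tr\T(w_+)\le2N/\pi$. Finally, $M$ is the Fourier transform of $e^{-\theta|t|}$, so
\[
A_{kk}=\iint u_k(s)u_k(t)e^{-\theta|s-t|}\ud s\ud t=\frac1\theta\Big(1-\frac{2\theta\Delta_k}{e^{2\theta\Delta_k}-1}\Big)\ge\frac{\Delta_k}{1+\theta\Delta_k}\ge\frac{\ell_k}{2\theta}.
\]
The claim follows because $8/\pi<3$.
\end{proof}

\begin{lma}\label{lma:mesh}
If $T\ge1$ and $\Delta=\max_k\Delta_k\le1$, then $|I-T/(2\theta)|\le C(\sqrt T+T\Delta)$ on $K$.
\end{lma}
\begin{proof}
Equip $W^\rho$ with the equivalent inner product $\G_H(\varphi,\bar\psi)$. Traces, Hilbert-Schmidt norms and adjoints $\dagger$ refer to this Hilbert space. Regard $M$ and $g=g_H$ as Fourier multipliers. Then $\Pi^\dagger=g^{-1}\Pi g$ and $\chi^\dagger=g^{-1}\chi g$. Let $P\le P_T$ be the orthogonal projections onto the ranges of the bounded idempotents $\Pi$ and $\chi$. The matrix $A$ represents the compression of $M$ to the range of $P$, so \eqref{Abounds} gives $2I=\|PMP\|_\HS^2+O(1)$.

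For $q=\pm\rho$, the map $M:W^q\to W^1(0,T)$ has squared Hilbert-Schmidt norm $\frac T{2\pi}\int M^2\br\lambda^{2-2q}\ud\lambda\le CT$. Also $g:W^\rho\to W^{-\rho}$ is an isomorphism that commutes with $M$. By \eqref{approx},
\[
\|\chi M\|_\HS^2\le CT,\qquad\|(\Pi-\chi)M\|^2_\HS+\|(\Pi-\chi)^\dagger M\|_\HS^2\le CT\Delta .
\]
Under the unitary map $\varphi\mapsto(g/2\pi)^{1/2}\hat\varphi$, the operator $\chi$ has kernel
\[
\frac1{2\pi}\hat\chi(\lambda-\nu)\sqrt{g(\lambda)/g(\nu)},
\]
and $\chi^\dagger$ has the same kernel with the quotient inverted. We have $|\hat\chi(y)|\le2/|y|$, the function $\log g$ is Lipschitz, and $\sqrt{g(\lambda)/g(\nu)}\le C\br{\lambda-\nu}^a$. So the kernel of $\chi^\dagger-\chi$ is bounded by $C\br{\lambda-\nu}^{a-1}$. Since $a<\frac12$ and $M\in L^2$, this gives $\|(\chi^\dagger-\chi)M\|_\HS\le C$.

From $P\Pi=\Pi$ and $P\Pi^\dagger=P$, and the same relations for $P_T$ and $\chi$, we get
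\[
P-\chi=(\Pi-\chi)+P(\Pi^\dagger-\Pi),\qquad P_T-\chi=P_T(\chi^\dagger-\chi).
\]
The preceding bounds yield $\|(P_T-\chi)M\|_\HS\le C$ and $\|(P_T-P)M\|_\HS^2\le C(1+T\Delta)$. Therefore
\[
0\le\|P_TMP_T\|_\HS^2-\|PMP\|_\HS^2\le2\|(P_T-P)M\|_\HS^2\le C(1+T\Delta),
\]
and $\|P_TMP_T\|_\HS^2=\tr(P_TMP_TM)=\tr(\chi M\chi M)+O(\sqrt T)$. In the last trace the factors $g$ cancel:
\begin{align*}
\tr(\chi M\chi M)&=\frac1{4\pi^2}\iint|\hat\chi(\lambda-\nu)|^2M(\lambda)M(\nu)\ud\lambda\ud\nu\\
&=\int_0^T\!\!\int_0^Te^{-2\theta|s-t|}\ud s\ud t=\frac T\theta+O(1).\qedhere
\end{align*}
\end{proof}

\end{document}
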